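\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{url}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\card}[1]{\textbf{#1}}
\newcommand{\Magic}{\textit{Magic}}
\newcommand{\INC}{\mathrm{INC}}
\newcommand{\DEC}{\mathrm{DEC}}
\newcommand{\stA}{\mathsf{A}}
\newcommand{\stB}{\mathsf{B}}

\begin{document}

\title{One Move of \textit{Magic: The Gathering}\\ is Turing Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Churchill, Biderman and Herrick proved that the outcome of a game of \textit{Magic: The Gathering} is undecidable even when every remaining move is forced. Their games last for unboundedly many turns. We show that one forced move is enough. In our construction a player passes priority, and the rules then run a universal register machine. Nobody receives priority again, no ability triggers, and the only choices left are orderings that have no effect on the game. This refutes their conjecture that the next board state is computable, provided that ``next board state'' means the next state in which a player has a move or the game is over. We also show that deciding whether a player can force a win within $8k$ moves is $\Sigma^0_{2k+1}$-hard, where forced passes count as moves and mana abilities are not counted separately. Our positions have two players, use no randomness or hidden information, and can be reached with a 60-card Legacy deck, given a suitable opening hand and an opponent who does not interfere.
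\end{abstract}

\section{Introduction}
\textit{Magic: The Gathering} (\Magic{} for short) is a trading card game in which the cards in play continually amend the rules. It is known to support universal computation \cite{cbh}, so no algorithm can predict the distant future of every game. One might still expect the near future to be easy. A program that referees a game, or searches its tree to a fixed depth, needs only to work out what each move does.

In this paper we show that a single move already carries the full difficulty of the Halting Problem. A \emph{move} is a pass of priority, another action taken with priority, or a non-trivial choice requested by the game. We do not count orderings that make no difference, and we do not count mana abilities separately. As in \cite{cbh}, an endless sequence of mandatory actions is a draw. Section~\ref{prelim} gives these conventions in full. The players are called Alice and Bob.

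\begin{thm}\label{thm:one}
It is undecidable who wins a two-player game of \Magic{} in which only one move remains and that move is forced.

More precisely, from an index of a partial computable function $f$ and an integer $n\ge1$ one can compute a position $P(f,n)$ with the following properties.
\begin{enumerate}
\item Bob is to move, and his only legal move is to pass priority.
\item After he passes, no player receives priority, no ability triggers, and no non-trivial choice is made.
\item Alice wins if $f(n)>0$, Bob wins if $f(n)=0$, and the game is a draw if $f(n)$ is undefined.
\item For fixed $f$, the positions differ only in the value of $X$ for the one spell on the stack.
\end{enumerate}
\end{thm}

Define the \emph{result} of a move to be the next state in which a player has a move or the game is over.

\begin{cor}\label{cor:transition}
No total computable function sends every position and legal move of \Magic{} to the result of that move. This holds even if the function may return anything at all when the move starts an endless sequence of mandatory actions.
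\end{cor}

The \emph{mate-in-$n$ problem} asks whether a given player can force a win from a given position with at most $n$ further moves. The moves of both players are counted, forced or not.

\begin{thm}\label{thm:mate}
The mate-in-$1$ problem for \Magic{} is $\Sigma^0_1$-hard, and for every $k\ge1$ the mate-in-$8k$ problem is $\Sigma^0_{2k+1}$-hard. With $n$ as part of the input, mate-in-$n$ is at least as hard as $0^{(\omega)}$. All of this holds for positions from which play never leaves the current phase of the current turn.
\end{thm}

\subsection{Previous Work}
Churchill \cite{churchill} built a Turing machine in four-player \Magic{} that needs the players to accept optional effects. Churchill, Biderman and Herrick \cite{cbh} removed the need for cooperation and proved that two-player games with only forced moves have undecidable outcomes. Their machine spends three or four turns of each player on every step. They conjectured that the map from a board state and a legal move to the next board state is computable (Conjecture~1 of the arXiv version).

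Biderman \cite{biderman} restated that conjecture and proved that optimal play is at least as hard as $0^{(\omega)}$. She also proved $\Delta^0_n$-hardness for a relaxed mate-in-$n$ problem. There the count stops once all remaining moves are forced, and the game may continue for any number of turns. Yin and Churchill \cite{yin} embedded a programming language with player input, which generally runs one instruction per cycle of turns.

Computation within one turn is also known. Bosboom and Hoffmann \cite{bosboom} observe that the machine of \cite{churchill} runs in a single turn of unbounded length. Players have informally described single-turn implementations of ais523's Waterfall Model \cite{waterfall}, in which numbers of creatures determine toughness. These machines run on triggered abilities, so each step needs further passes of priority.

For an individual decision, the strongest lower bound we know of is that of Chatterjee and Ibsen-Jensen \cite{blocking}: checking the legality of a block is coNP-complete. Outside \Magic{}, Nicolosi, Pisciotta and Bresolin \cite{yugioh} show that recognising winning strategies in \textit{Yu-Gi-Oh!} is $\Pi^1_1$-complete. Their result concerns play of unbounded length and assumes that game's version of the transition conjecture.

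\subsection{Our Contribution}
Theorem~\ref{thm:one} reduces the number of remaining moves in the main theorem of \cite{cbh} from unboundedly many to one. Corollary~\ref{cor:transition} refutes the conjecture of \cite{cbh,biderman} when the next board state is understood as the result of a move. Theorem~\ref{thm:mate} obtains the $0^{(\omega)}$ lower bound of \cite{biderman} with a move limit that covers the whole rest of the game.

These results need a new kind of machine, since the stack cannot be used without giving the players priority. Ours runs on state-based actions, replacement effects and static abilities alone. From \cite{churchill,cbh} we take the idea of programming with edited creature types, and from \cite{cbh} the method of assembling a board. The loop that serves as our clock is described, as a way for a game to be drawn, in the official rulings on \card{Lich's Mirror} \cite{gatherer}. Our contribution is to make that loop compute.

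\subsection{Overview}
Section~\ref{prelim} fixes conventions and recalls the rules and the register machine that we use. Section~\ref{overview} explains the design, and Section~\ref{full} implements it and proves Theorem~\ref{thm:one} and Corollary~\ref{cor:transition}. Section~\ref{decisions} proves Theorem~\ref{thm:mate}. Section~\ref{discussion} discusses the results and shows how to reach our positions in a legal game.

\section{Preliminaries}\label{prelim}
A move is one of the following: passing priority; casting a spell, activating a non-mana ability or taking a special action with priority; or making a non-trivial choice when a rule or effect asks for one. Any mana abilities that a player activates, necessarily finitely many, belong to the move that they precede or pay for. We ignore concession.

Only two kinds of choice are treated as trivial in this paper. One is the order of replacement effects that produce the same event in every order. The other is the relative timestamps of tokens that enter together, when those timestamps never affect anything. Hardness always refers to computable many-one reductions.

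\subsection{The Rules We Use}
We quote the relevant parts of card texts as we need them, with edited words in italics. We rely on the following parts of the \textit{Comprehensive Rules} \cite{rules}.

\begin{itemize}
\item[R1] Before a player receives priority, the game makes a \emph{check}. It determines which state-based actions apply and performs them all as one event. If there were any, it checks again (704.3). Four such actions concern us (704.5): a player with ten poison counters loses, a creature with toughness at most $0$ dies, an unattached Aura goes to the graveyard, and a token outside the battlefield ceases to exist.
\item[R2] The applicable replacement effects modify an event one after another, each at most once (614.5, 616.1). An event that ``can't'' happen is not replaced by them (614.17).
\item[R3] If a replacement effect results in card draws, the unreplaced parts of the original event happen first, and the draws follow one at a time (121.7). A draw can be replaced even if the library is empty, and its replacement is completed before the next draw (121.6).
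\item[R4] An effect that switches power and toughness applies after all other changes to them (613.4d). Power may be negative, but a negative value used as a number of counters is treated as $0$ (107.1b).
\end{itemize}

An endless sequence of mandatory actions is a draw (104.4b). Our hardness results use only that it is not a win for either player.

\subsection{Register Machines}
A register machine has finitely many registers, each holding a non-negative integer. It has states $1,\dots,s$, of which $1$ is initial, and two final states $\stA$ and $\stB$. Each non-final state carries one instruction:
\begin{itemize}
\item $\INC(R;p)$ adds one to $R$ and goes to state $p$;
\item $\DEC(R;p,p')$ subtracts one from $R$ and goes to $p$ if $R>0$, and goes to $p'$ otherwise.
\end{itemize}
A configuration $\gamma=(q,c)$ consists of a state and a vector of register values. We write $\gamma'$ for the next configuration, with $\gamma'=\gamma$ if $q$ is final.

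Let $\Phi_0,\Phi_1,\dots$ be a standard enumeration of the partial computable functions. Korec \cite{korec} gives a machine with $22$ instructions of these two kinds and registers $R_0,\dots,R_7$, together with a computable function $g$, with the following property (see also \cite[Sec.~2.1 and 3]{ipv}). When started with $R_1=g(x)$, $R_2=y$ and all other registers zero, it halts if and only if $\Phi_x(y)$ is defined, and in that case $R_0=\Phi_x(y)$.

We replace its halt by $\DEC(R_0;\stA,\stB)$ and call the resulting $23$-instruction machine $U$. It reaches $\stA$ if $\Phi_x(y)>0$, reaches $\stB$ if $\Phi_x(y)=0$, and otherwise runs forever.

\section{An Overview of the Construction}\label{overview}
The construction has a clock that makes the checks repeat, a memory that records the configuration, and a controller that selects the next instruction.

\subsection{The Clock}
Bob has ten poison counters, so each check tries to make him lose. A replacement effect turns the loss into seven card draws. Further replacement effects turn each draw into a \emph{batch} of creature tokens for Alice, one of each of the types $T_1,\dots,T_m$. Bob still has his poison counters, so the next check does the same.

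\subsection{The Memory}
Suppose Alice has $N_i$ tokens of type $T_i$. Auras let us make the power or toughness of a creature equal to a constant plus any chosen integer combination of the $N_i$. We call such a creature a \emph{gauge}. The configuration of the machine is recorded in the readings of finitely many gauges. We choose the coefficients so that a complete batch changes no reading.

\subsection{The Controller}
Some gauges give $+1/+1$ counters to the arriving tokens. Tokens with larger index need more counters to survive, so the next check leaves only an initial segment $T_1,\dots,T_\sigma$ of each batch. This segment changes the readings exactly as one instruction of the machine requires. We now set out the arithmetic behind this.

Fix a machine with $s$ instructions and put $m=2s+1$. For $\gamma=(q,c)$ define
\[
\sigma(\gamma)=\begin{cases}
0 & \text{if $q$ is final,}\\
2q & \text{if $q$ is a $\DEC$ whose register is $0$,}\\
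2q-1 & \text{otherwise.}
\end{cases}
\]
Thus $0\le\sigma(\gamma)<m$. An \emph{observable} is a function
\[
\varphi(q,c)=\alpha(q)+\sum_j\beta_jc_j ,
\]
where $\alpha$ is any integer-valued function of the state and the $\beta_j$ are integers.

We single out a set $\mathcal S$ of observables. It contains $\varphi_{\rm ctl}$, which is $2q-1$ on non-final states and $0$ on final states. For each register $j$ it also contains $\varphi_j=\tau_j(q)-c_j$, where $\tau_j(q)=1$ if $q$ is a $\DEC$ on register $j$, and $\tau_j(q)=0$ otherwise.

\begin{lem}\label{lem:arith}
For every configuration $\gamma$,
\begin{equation}\label{eq:select}
\sigma(\gamma)=\sum_{\varphi\in\mathcal S}\max\{0,\varphi(\gamma)\}.
\end{equation}
For every observable $\varphi$ one can compute integer \emph{weights} $w_1,\dots,w_m$ such that, for all $\gamma$,
\begin{equation}\label{eq:weights}
\sum_{i=1}^{m}w_i=0,\qquad
\sum_{i=1}^{\sigma(\gamma)}w_i=\varphi(\gamma')-\varphi(\gamma).
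\end{equation}
\end{lem}

\begin{IEEEproof}
Since $c_j\ge0$, the value $\varphi_j(\gamma)$ is positive exactly when $q$ is a $\DEC$ on register $j$ and $c_j=0$. It then equals $1$. This proves (\ref{eq:select}).

A non-zero value of $\sigma(\gamma)$ determines the current state, the next state and the change in every register. If $\sigma(\gamma)=0$ then $\gamma'=\gamma$. So $\varphi(\gamma')-\varphi(\gamma)$ depends only on $i=\sigma(\gamma)$; call it $v_i$. Put $v_i=0$ for those $i\le m$ that are not values of $\sigma$. Then $v_0=v_m=0$, and $w_i=v_i-v_{i-1}$ satisfies (\ref{eq:weights}).
\end{IEEEproof}

One register is designated as the \emph{input register}. Input arrives as tokens of a further type $T_0$. Their weight for $\varphi$ is $w_0=7\beta$, where $\beta$ is the coefficient of the input register in $\varphi$. The factor $7$ matches the seven batches made by each check.

\section{The Full Construction}\label{full}
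Fix a machine, its input register, and a configuration $\gamma_*$ with state $1$ in which the input register is zero. The game is in Alice's main phase. Both hands and both libraries are empty, and each player has ten poison counters. Table~\ref{tab:state} lists all the permanents. Every one is a token that Alice created and therefore owns, including those that Bob controls.

We edit creature types in card text with \card{Artificial Evolution}, and basic land types with \card{Mind Bend}. In this section $T_0$ is Warrior. For $T_1,\dots,T_m$ we take distinct creature types, other than Wall, that appear on none of our cards. We shall need $m\le63$, and the game has more than $200$ creature types.

\begin{table*}[t]
\caption{The battlefield before the input arrives}
\label{tab:state}
\centering
\begin{tabular}{l|l|l}
Permanent & Controller & Edits, choices and role\\
\hline
Lich's Mirror & Bob & gauge for $\varphi_{\stA}$\\
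Ensoul Artifact & Alice & attached to Lich's Mirror\\
Platinum Angel & Alice & gauge for $\varphi_{\stB}$\\
Platinum Angel & Bob & holds the clock still until the input arrives\\
4 Quag Sickness & Alice & \textit{Forest}; attached to Bob's Platinum Angel\\
Hullbreacher & Alice & \\
Life and Limb & Alice & \\
Stridehangar Automaton, one for each $1\le i\le m$ & Alice & Thopter changed to $T_i$\\
$7i$ Engineered Plague for each $1\le i\le m$ & Alice & chosen type $T_i$\\
Master Biomancer, one for each $\varphi\in\mathcal S$ & Alice & \textit{Saproling}; gauge for $\varphi$; power and toughness switched\\
$K$ Granite Grip on each Master Biomancer & Alice & \textit{Forest}\\
$K$ Quag Sickness on each gauge & Alice & \textit{Forest}\\
$K+w_i$ Raised by Wolves on each gauge, for each $0\le i\le m$ & Alice & Wolf changed to $T_i$; the $w_i$ are that gauge's weights\\
Immolation on each gauge, as many as needed & Alice & with $+1/+1$ counters, sets the initial reading\\
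\end{tabular}
\end{table*}

\subsection{Turning a Loss into Tokens}
\card{Lich's Mirror} reads ``If you would lose the game, instead shuffle your hand, your graveyard, and all permanents you own into your library, then draw seven cards and your life total becomes 20.'' Bob controls it but owns nothing in Table~\ref{tab:state}, so the shuffle removes none of those permanents. It does not remove poison counters either.

\card{Platinum Angel} is a 4/4 artifact creature with ``You can't lose the game and your opponents can't win the game.'' While Bob controls one, the Mirror does nothing, by R2. Alice's Angel protects her from her own poison counters.

Alice's \card{Hullbreacher} reads ``If an opponent would draw a card except the first one they draw in each of their draw steps, instead you create a Treasure token.'' Her $i$th \card{Stridehangar Automaton} reads ``If one or more artifact tokens would be created under your control, those tokens plus an additional 1/1 colorless $T_i$ artifact creature token with flying are created instead.'' It also gives her creatures of type $T_i$ $+1/+1$.

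A Treasure is an artifact token, so by R2 every Automaton applies exactly once to each replaced draw. In any order, the draw becomes the creation of one Treasure and one creature token of each type $T_1,\dots,T_m$. These $m$ creatures form a batch. The Treasures play no further part.

\subsection{The Data Tokens}
Alice's creatures of types $T_0,\dots,T_m$ are the \emph{data tokens}. Let $N_i$ be the number of type $T_i$, and let $N=\sum_iN_i$. Initially $N=0$.

Each \card{Master Biomancer} reads ``Each other creature you control enters with a number of additional $+1/+1$ counters on it equal to Master Biomancer's power and as a \textit{Saproling} in addition to its other types.'' \card{Life and Limb} reads ``All Forests and all Saprolings are 1/1 green Saproling creatures and Forest lands in addition to their other types.'' Its effect depends on the effects that add the type Saproling, so it applies after them regardless of timestamps (613.8). Hence every data token is a Forest. Alice has no other lands, so she controls exactly $N$ Forests.

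\card{Engineered Plague} gives all creatures of a chosen type $-1/-1$, and $7i$ copies name $T_i$. For $i\ge1$, a token of type $T_i$ that enters with $h$ counters therefore has toughness
\begin{equation}\label{eq:tough}
2+h-7i .
\end{equation}
A token of type $T_0$ has positive toughness. Nothing changes the toughness of a data token after it enters.

\subsection{The Gauges}
Each $\varphi\in\mathcal S$ has a Biomancer as its gauge. We use two more observables: $\varphi_{\stA}$ is $0$ in state $\stA$ and $1$ in all other states, and $\varphi_{\stB}$ is defined likewise for $\stB$. The gauge for $\varphi_{\stA}$ is the Mirror, which \card{Ensoul Artifact} makes a 5/5 creature without removing its ability. The gauge for $\varphi_{\stB}$ is Alice's Angel.

Choose a positive integer $K$ with $K\ge|w_i|$ for every gauge and every $0\le i\le m$. Consider one gauge, with weights $w_0,\dots,w_m$. We attach to it the following Auras, all controlled by Alice:
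\begin{itemize}
\item for each $i$, exactly $K+w_i$ copies of \card{Raised by Wolves}, reading ``Enchanted creature gets $+1/+1$ for each $T_i$ you control'';
\item $K$ copies of \card{Quag Sickness}, reading ``Enchanted creature gets $-1/-1$ for each \textit{Forest} you control.''
\end{itemize}
Here ``you'' is the Aura's controller, so the Auras on the Mirror also count Alice's tokens. Together they add
\begin{equation}\label{eq:gauge}
\sum_{i=0}^m(K+w_i)N_i-KN=\sum_{i=0}^m w_iN_i
\end{equation}
to both power and toughness.

A Biomancer has to survive when (\ref{eq:gauge}) is very negative. We give it $K$ copies of \card{Granite Grip}, reading ``Enchanted creature gets $+1/+0$ for each \textit{Forest} you control.'' We also switch its power and toughness with \card{About Face}. The switch lasts until end of turn, and our games never leave the present turn. By R4, the Biomancer now has
\begin{align*}
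\text{power}&=a+\textstyle\sum_i w_iN_i,\\
\text{toughness}&=b+\textstyle\sum_i (K+w_i)N_i
\end{align*}
for constants $a$ and $b$ with $b>0$. Since $K+w_i\ge0$, it never dies.

The \emph{reading} of a Biomancer is its power, and the reading of any other gauge is its toughness. In both cases a data token of type $T_i$ contributes $w_i$ to the reading.

Finally we calibrate the gauge for $\varphi$ to read $7\varphi(\gamma_*)$ when $N=0$. A $+1/+1$ counter raises a reading by $1$. A copy of the Aura \card{Immolation} ($+2/-2$) lowers it by $2$. Adding first counters and then Auras therefore reaches any integer. On a switched Biomancer both operations increase $b$. For every other gauge the target reading is positive, so calibration kills nothing.

\subsection{One Computational Step}
Say that the battlefield \emph{shows} $\gamma$ if every gauge still on it reads $7\varphi(\gamma)$, where $\varphi$ is that gauge's observable. It is \emph{settled at} $\gamma$ if it shows $\gamma$ and all data tokens have positive toughness. It is \emph{loaded at} $\gamma$ if it consists of a battlefield settled at $\gamma$ together with seven more batches, whose tokens have $7\sigma(\gamma)$ counters each. We disregard Treasures in these definitions.

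By the first equation in (\ref{eq:weights}), a battlefield loaded at $\gamma$ also shows $\gamma$. The battlefield of Table~\ref{tab:state} is settled at $\gamma_*$.

\begin{lem}\label{lem:load}
Suppose the battlefield is settled at $\gamma$.
\begin{enumerate}
\item If Bob is instructed to draw seven cards, it becomes loaded at $\gamma$.
\item If Alice creates $n$ non-artifact 1/1 creature tokens of type $T_0$, it becomes settled at the configuration obtained from $\gamma$ by adding $n$ to the input register.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
By R3 the seven batches arrive one at a time. Suppose that the battlefield shows $\gamma$ just before one arrives. The entering tokens are not yet on the battlefield when their counters are determined. By R4 and (\ref{eq:select}), each receives
\[
\sum_{\varphi\in\mathcal S}\max\{0,7\varphi(\gamma)\}=7\sigma(\gamma)
\]
counters, in whatever order the Biomancers apply. The batch then changes each reading by $\sum_{i=1}^mw_i=0$, so the battlefield still shows $\gamma$. Induction over the seven batches proves the first claim.

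In the second case no Automaton applies, since the tokens are not artifacts. They have positive toughness, and they change each reading by $nw_0=7\beta n$, as required.
\end{IEEEproof}

\begin{lem}\label{lem:cull}
If the battlefield is loaded at $\gamma$, then removing the data tokens of toughness at most $0$ leaves it settled at $\gamma'$.
\end{lem}

\begin{IEEEproof}
All older data tokens stay. By (\ref{eq:tough}), a new token of type $T_i$ has toughness $2+7(\sigma(\gamma)-i)$. This is positive exactly when $i\le\sigma(\gamma)$. So seven new tokens of each type $T_1,\dots,T_{\sigma(\gamma)}$ stay, and the other new tokens go. By (\ref{eq:weights}), the gauge for $\varphi$ then reads
\[
7\varphi(\gamma)+7\sum_{i=1}^{\sigma(\gamma)}w_i=7\varphi(\gamma').
\]
Every remaining data token has positive toughness.
\end{IEEEproof}

Call a check \emph{running} if, when it begins, Alice controls an Angel and Bob controls the Mirror but no Angel.

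\begin{lem}\label{lem:step}
A running check that begins settled at $\gamma$ ends loaded at $\gamma$. A running check that begins loaded at $\gamma$ ends loaded at $\gamma'$. In both cases:
\begin{enumerate}
\item the gauges that die are exactly those, other than Biomancers, with $\varphi(\gamma)\le0$;
\item nobody loses, nothing triggers, no non-trivial choice is made, and another check follows at once.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
By R1, the creatures that die are determined at the start of the check, when the battlefield shows $\gamma$. This gives the first item. Alice cannot lose, and the Mirror replaces Bob's loss. It does so even if it dies in this check, because it is present immediately before the event.

By R3 the deaths happen before the seven draws. If the battlefield was settled at $\gamma$, it remains so. If it was loaded at $\gamma$, it becomes settled at $\gamma'$ by Lemma~\ref{lem:cull}. The removal of a gauge or of unattached Auras changes no other reading. Lemma~\ref{lem:load} now gives the state after the draws.

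The only triggered abilities on our permanents trigger when that same permanent enters. The new tokens have none, so nothing triggers. The only choices are the trivial orderings discussed above.

Finally, a replaced loss causes the check to repeat, as the rulings on the Mirror confirm \cite{gatherer}. (Each running check in our applications also performs an unreplaced action, since some token dies or ceases to exist.)
\end{IEEEproof}

\subsection{Starting and Halting}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
Let $f=\Phi_x$. Use the machine $U$ with input register $R_2$, and let $\gamma_*$ have $R_1=g(x)$ and all other registers zero. In $P(f,n)$ the battlefield is that of Table~\ref{tab:state}. The only object on the stack is Alice's \card{Secure the Wastes} (``Create X 1/1 white Warrior creature tokens'') with $X=n$. Alice has just passed priority.

This position is computable from $x$ and $n$, and only $X$ depends on $n$. Bob has no cards that he can play and no abilities that he can activate, so he must pass.

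The spell resolves. By Lemma~\ref{lem:load} the battlefield is settled at the initial configuration $\gamma_0$ of $U$ on input $n$. Write $\gamma_{t+1}=\gamma_t'$.

Bob's Angel carries four copies of \card{Quag Sickness}, so its toughness is now $4-4n\le0$. It dies in the first check. Both players control an Angel when that check begins, so nothing else happens in it. The second check is running and ends loaded at $\gamma_0$.

As long as $\gamma_t$ is not final, $\varphi_{\stA}(\gamma_t)=\varphi_{\stB}(\gamma_t)=1$. By Lemma~\ref{lem:step}, the check that begins loaded at $\gamma_t$ then kills no gauge, and it is followed by a running check that begins loaded at $\gamma_{t+1}$. There are three cases.

If $f(n)>0$, some check begins loaded at a configuration with state $\stA$. The Mirror dies in that check and Alice's Angel survives. In the next check Bob loses, and Alice wins.

If $f(n)=0$, some check begins loaded at a configuration with state $\stB$. Alice's Angel dies in that check and the Mirror survives. In the next check Alice loses while Bob's loss is replaced, so Bob wins.

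If $f(n)$ is undefined, the checks never stop and the game is a draw.

In every case the checks follow one another without any player receiving priority. This proves the four properties. Undecidability follows by letting $f$ be $1$ on an undecidable computably enumerable set and undefined elsewhere.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:transition}]
Suppose that $F$ is such a function, and put $f(n)=\Phi_n(n)$. For $n\ge1$, let $h(n)=0$ if $F$ reports that Bob's pass in $P(f,n)$ results in a win for Alice, and let $h(n)=1$ otherwise. Put $h(0)=0$.

Then $h$ is total and computable, so $h=\Phi_n$ for some $n\ge1$. For this $n$ the value $f(n)=h(n)$ is defined. The game therefore ends after finitely many checks, and $F$ must report its winner correctly. Hence $h(n)=0$ if and only if Alice wins. By Theorem~\ref{thm:one}, Alice wins if and only if $h(n)>0$, a contradiction.
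\end{IEEEproof}

\section{Adding Decisions}\label{decisions}
To prove Theorem~\ref{thm:mate} we let the players supply $k$ numbers, pausing the clock between them. Each number will account for two quantifiers.

\subsection{A Normal Form}
Write $\forall^\infty n$ for ``for all but finitely many $n$''. Over the non-negative integers,
\begin{equation}\label{eq:cof}
\forall^\infty n\;Q(n)\iff\exists a\,\forall b\;Q(a+b).
\end{equation}
We use the $\Sigma^0_3$-completeness of cofiniteness in its relativised form \cite[Ch.~IV]{soare}. For every oracle $Z$ and every relation $D(u)$ that is $\Sigma^0_3$ in $Z$, there is a relation $Q(u,n)$, computably enumerable in $Z$, such that $D(u)\iff\forall^\infty n\,Q(u,n)$. An index for $Q$ can be computed from an index for $D$.

Take $Z=0^{(2j-2)}$ with $j\ge1$. By Post's Theorem, this expresses any $\Sigma^0_{2j+1}$ relation as $\forall^\infty$ applied to a $\Sigma^0_{2j-1}$ relation. Iterating, from any $\Sigma^0_{2k+1}$ set $S$ we effectively obtain a computably enumerable relation $Q$ with
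\begin{equation}\label{eq:normal}
z\in S\iff\forall^\infty n_1\cdots\forall^\infty n_k\;Q(z,n_1,\dots,n_k).
\end{equation}

\subsection{Reading Several Inputs}
Add three registers $H$, $I$ and $L$ to $U$, and make $I$ the input register. Renumber the states of $U$ to begin at $9$, and put these instructions in front:
\[
\begin{array}{ll@{\qquad}ll}
1:&\DEC(R_2;2,4) & 5:&\INC(R_2;4)\\
2:&\INC(H;3) & 6:&\DEC(I;1,7)\\
3:&\INC(H;1) & 7:&\INC(R_2;8)\\
4:&\DEC(H;5,6) & 8:&\DEC(L;1,9)
\end{array}
\]
The new machine has $s=31$ and $m=63$. In $\gamma_*$ we set $R_1=g(x)$, $R_2=1$ and $L=k-1$, with all other registers zero. The index $x$ is chosen below.

States $1$--$5$ double $R_2$ and leave $H=0$. If $I=n$, states $1$--$7$ therefore empty $I$ and replace $R_2$ by $2^{n+1}R_2+1$. In binary this appends $0^n1$. State $8$ makes the machine do this $k$ times in all. If the successive inputs are $n_1,\dots,n_k$, then $U$ is started on the number
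\[
\langle n_1,\dots,n_k\rangle=(1\,0^{n_1}1\,0^{n_2}1\cdots0^{n_k}1)_2 ,
\]
from which the inputs can be recovered.

\subsection{Choosing Numbers and Pausing the Clock}
Build the battlefield of Section~\ref{full} for this machine, now with $T_0$ equal to Soldier. We make three changes.

\emph{Angels.} Replace Bob's Angel and its four Auras by $k$ unenchanted Angels $A_1,\dots,A_k$, all given to Bob. For $2\le u\le k$, Alice has taken $A_u$ back with a \card{Sower of Temptation} $S_u$. When that creature enters, its controller gains control of a target creature ``for as long as Sower of Temptation remains on the battlefield.'' Thus Bob regains $A_u$ as soon as $S_u$ dies, without use of the stack. We make $S_u$ a gauge for the observable
\[
c_L-k+u ,
\]
whose initial value $u-1$ is positive.

\emph{Mana.} Each player has the well-known combination of \card{Grand Architect} and \card{Pili-Pala}. The Architect taps a blue creature for two mana, which may be spent on abilities of artifacts. Pili-Pala, an artifact creature, untaps itself for two mana to make one mana of any colour. Both are mana abilities. Each Pili-Pala has been made blue for the turn by the Architect's other ability, and has haste from \card{Mass Hysteria}. A \card{Pithing Needle} naming Grand Architect now disables that other ability. So each player can make any finite amount of mana. The Architect's constant bonus to blue creatures is included in the calibration.

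\emph{The stack.} From the top, the stack holds $k$ pairs of objects controlled by Alice. Pair $t$ is a copy of \card{Alliance of Arms}, followed by an ability of \card{Seal of Cleansing} that will destroy $A_t$. The former reads ``Starting with you, each player may pay any amount of mana. Each player creates X 1/1 white Soldier creature tokens, where X is the total amount of mana paid this way.'' Mana abilities may be activated during these payments (605.3a). The original \card{Alliance of Arms} lies at the bottom of the stack and will never resolve.

Alice has priority. A player with priority can do nothing except activate mana abilities and pass. Mana abilities only tap or untap permanents and sacrifice Treasures, so they change no reading.

Bob's Soldiers are not data tokens, and no Aura counts them. He owns them, so the Mirror removes them the next time it applies. The proofs of Lemmas~\ref{lem:load}--\ref{lem:step} are therefore unaffected.

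\begin{lem}\label{lem:rounds}
The $k$ pairs resolve in order. Suppose that in pair $t$ Alice pays $a_t$ and then Bob pays $b_t$, and put $n_t=a_t+b_t$. After pair $k$ nobody receives priority again, and Alice wins if and only if $\Phi_x(\langle n_1,\dots,n_k\rangle)$ is defined and positive.
\end{lem}

\begin{IEEEproof}
We show by induction that the following holds before pair $t$. The only Angel that Bob controls is $A_t$, and the surviving Sowers are $S_{t+1},\dots,S_k$. The battlefield is settled at a configuration with $I=0$ and $L=k-t$, in which the machine has appended $n_1,\dots,n_{t-1}$ and has not since reached state $6$. For $t=1$ this is the initial position.

The Soldiers set $I=n_t$ by Lemma~\ref{lem:load}. The clock stays still until the Seal's ability destroys $A_t$. The checks are then running, and by Lemma~\ref{lem:step} they simulate the machine. It appends $n_t$ and reaches state $8$ with $I=0$. No gauge dies up to this point.

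Suppose $t<k$. The machine moves to a configuration $\delta$ with state $1$ and $L=k-t-1$. At $\delta$ the observable of $S_u$ equals $u-t-1$. So the check that begins loaded at $\delta$ kills $S_{t+1}$ and no other gauge. That check is running, and it ends loaded at $\delta'$.

When the next check begins, Bob controls $A_{t+1}$. No batches are created, and Lemma~\ref{lem:cull} leaves the battlefield settled at $\delta''$. Further checks only clear away dead tokens, and then Alice receives priority. Since $R_2\ge1$ at $\delta$, the states of $\delta'$ and $\delta''$ are $2$ and $3$. The machine has therefore not yet reached state $6$, which completes the induction step.

If $t=k$, then $L=0$ at state $8$. The machine goes to state $9$ and starts $U$ on $\langle n_1,\dots,n_k\rangle$. All of $A_1,\dots,A_k$ are gone, and the rest is as in the proof of Theorem~\ref{thm:one}.
\end{IEEEproof}

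\subsection{Counting the Moves}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:mate}]
Let $f$ be $0$ on a $\Sigma^0_1$-complete set of positive integers and undefined elsewhere. Bob wins $P(f,n)$ with his one move exactly when $n$ belongs to that set. So mate-in-$1$ is $\Sigma^0_1$-hard.

Now let $S$ be $\Sigma^0_{2k+1}$, with $Q$ as in (\ref{eq:normal}). Given $z$, compute an index $x$ such that $\Phi_x(\langle n_1,\dots,n_k\rangle)$ is $1$ if $Q(z,n_1,\dots,n_k)$ holds and is undefined otherwise. Build the position above. For $0\le t\le k$, let $E_t$ be the statement
\[
\forall^\infty n_{t+1}\cdots\forall^\infty n_k\;Q(z,n_1,\dots,n_k),
\]
where $n_1,\dots,n_t$ are the numbers already supplied. Then $E_0$ says that $z\in S$. By Lemma~\ref{lem:rounds}, $E_k$ holds exactly when Alice wins.

If $E_{t-1}$ is true, then by (\ref{eq:cof}) Alice has a payment $a_t$ that makes $E_t$ true for every $b_t$. If $E_{t-1}$ is false, then for every $a_t$ Bob has a payment $b_t$ that makes $E_t$ false. Hence Alice can force a win if and only if $z\in S$.

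When she can, let her activate mana abilities only during her payments. Each object on the stack then resolves after at most three passes. She passes and Bob passes; if Bob first activated mana abilities, she passes once more (117.4). Each pair thus takes at most six passes and two payments, so she wins within $8k$ moves. This reduces $S$ to mate-in-$8k$.

The reduction is effective in $k$ and in an index for $S$. Any sentence of arithmetic can be put effectively into $\Sigma^0_{2k+1}$ form for some $k\ge1$. So arithmetical truth, which has degree $0^{(\omega)}$, reduces to mate-in-$n$ with $n$ in the input. In none of these games do the players ever pass with an empty stack, so the phase never ends.
\end{IEEEproof}

\section{Discussion}\label{discussion}

\subsection{Consequences for Computational Theories of Games}
A game is usually modelled as a tree with a computable successor function, and its difficulty is attributed to searching that tree. Corollary~\ref{cor:transition} shows that \Magic{} does not fit this model when the edges are the players' moves. An exact simulator that always advances to the next move must sometimes fail to return. One that always returns must be wrong about some move whose consequences are finite.

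The meaning of ``next board state'' matters here. Each individual check in our construction is easy to compute. If every check, or every trivial ordering of replacement effects, counts as a transition of its own, then our results do not settle the conjecture of \cite{cbh}. They show that in such a model no computable bound limits the number of transitions that one terminating move can take. We also leave open the separate conjecture of \cite{cbh} that the legality of a move is undecidable.

\subsection{Real-world Playability and Legality}
All our positions can be reached on Alice's first turn with the deck in Table~\ref{tab:deck}. We assume that she plays first, that she has the opening cards named below, and that Bob only passes. Nothing is required of Bob's deck. The mana, drawing and copying engines are those of \cite{cbh}.

\begin{table}[t]
\caption{A 60-card Legacy deck for both constructions}
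\label{tab:deck}
\centering
\begin{tabular}{p{0.22\columnwidth}|p{0.66\columnwidth}}
Purpose & Cards (one of each unless stated)\\
\hline
Opening (25) & 4 Ancient Tomb, 4 Lotus Petal, 4 Grim Monolith, 4 Power Artifact, 4 Staff of Domination, 5 Island\\
\hline
Tools (12) & Gemstone Array, Reito Lantern, Claws of Gix, Putrid Imp, Memnarch, Stolen Identity, Donate, Artificial Evolution, Mind Bend, Ambassador Laquatus, Identity Crisis, Ichor Rats\\
\hline
Machine (15) & Lich's Mirror, Platinum Angel, Hullbreacher, Stridehangar Automaton, Master Biomancer, Engineered Plague, Life and Limb, Raised by Wolves, Quag Sickness, Granite Grip, About Face, Battlegrowth, Immolation, Ensoul Artifact, Secure the Wastes\\
\hline
Decisions (8) & Alliance of Arms, Twincast, Seal of Cleansing, Sower of Temptation, Pili-Pala, Grand Architect, Pithing Needle, Mass Hysteria\\
\end{tabular}
\end{table}

\card{Ancient Tomb} and two copies of \card{Lotus Petal} pay for \card{Grim Monolith} and \card{Power Artifact}, which together make any amount of colourless mana. Alice draws her library with \card{Staff of Domination} and obtains coloured mana from \card{Gemstone Array}. With \card{Reito Lantern} and the Staff she can recover any card from her graveyard at instant speed, so she can cast each spell as often as she likes. \card{Stolen Identity} copies artifacts and creatures, and also enchantments once \card{Memnarch} has made them artifacts. \card{Claws of Gix} lets her sacrifice any permanent she controls. She proceeds in five stages.

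\begin{enumerate}
\item She mills Bob's library with \card{Ambassador Laquatus}, and exiles his hand and graveyard with \card{Identity Crisis}.
\item She creates the required token copies, starting with the Angels, and gives Bob his permanents with \card{Donate}. Any Sowers are created after the Angels are donated, and the Needle after each Pili-Pala is made blue. She sacrifices each original once it has been copied, along with the unwanted Wolf and Thopter tokens. She makes all text edits except those on the Biomancers.
\item She casts \card{Ichor Rats} ten times, sacrificing it each time. Each casting gives both players a poison counter, and both are protected by Angels.
\item She switches the Biomancers and calibrates all gauges, using \card{Battlegrowth} for the counters and copies of \card{Immolation}. Only then does she edit the Biomancers. No creature has yet entered as a Saproling, so she controls no Forests.
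\item She builds the stack. For Theorem~\ref{thm:one} she casts \card{Secure the Wastes}. For Section~\ref{decisions} she casts \card{Alliance of Arms}. Then, for $t=k,\dots,1$, she sacrifices a Seal targeting $A_t$ and copies the Alliance with \card{Twincast}.
\end{enumerate}

With the stack waiting, she discards her hand to \card{Putrid Imp}. She then sacrifices her land and all remaining tools, the Claws last, using mana made in advance. For Theorem~\ref{thm:one} she finally passes priority. This gives the required position.

As in earlier constructions, we ignore tournament time limits and the practical difficulty of tracking so many tokens. The rules analysis was done by hand and has not been run in a rules engine.

\section{Conclusion}
The state-based actions that follow one pass of priority in \Magic{} can simulate a universal register machine, one instruction per check. The winner of a game is therefore undecidable with one forced move to go, and the result of a move is not computable. With moves counted as in Section~\ref{prelim}, looking $8k$ moves ahead is $\Sigma^0_{2k+1}$-hard. It would be interesting to find the exact complexity of mate-in-$n$ for each fixed $n$, and to know whether a universal computation can take place within the resolution of one spell, before any check is made.

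\end{document}
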